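# The Optimal Competitive Ratio of Online Semidefinite Covering Is Θ(min{log n, √m})

Claude

*Autonomous unpublished manuscript*

**Abstract**

In online semidefinite covering, $n$ positive semidefinite $m\times m$ matrices with positive costs are given in advance, and an increasing sequence of demand matrices must be covered by irrevocable fractional purchases. Elad, Kale and Naor gave an $O(\log n)$-competitive algorithm. We give a deterministic algorithm that is $6\sqrt m$-competitive for every $n$, and we prove that the optimal ratio is $\Theta(\min\{\log n,\sqrt m\})$ for all $n\ge2$ and $m\ge1$, with or without randomization. The same ratio is optimal under box constraints, which we satisfy exactly and with no sparsity assumption. If the rows and columns of the covering matrices instead arrive in batches of sizes $d_1,\dots,d_b$, the optimal ratio is $\Theta(\min\{\log n,\sum_j\sqrt{d_j}\})$. For the dual packing problem, in fixed dimension and without box constraints, we obtain half the optimal value with a worst-case constraint violation that is optimal up to a constant factor.

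**Keywords and phrases** online algorithms, semidefinite programming, covering, box constraints, optimal design

## 1 Introduction

An online algorithm has to commit to each part of its solution before it sees the rest of the input. Its *competitive ratio* is the largest factor by which its cost can exceed that of the best solution chosen in hindsight. For covering problems, the commitment is that a variable, once raised, is never lowered.

The basic example is online set cover, introduced by Alon, Awerbuch, Azar, Buchbinder and Naor [2]. With $n$ sets, its fractional version has competitive ratio $\Theta(\log n)$. The online primal-dual method extends this bound to all covering linear programs [4], and $n$ can be replaced by the row sparsity [7].

Elad, Kale and Naor [5] brought these problems into semidefinite programming. In their model, positive semidefinite $m\times m$ matrices $A_1,\dots,A_n$ are known from the start. Demands $B_1\preceq B_2\preceq\cdots$ then arrive, and the algorithm must maintain $\sum_i x_iA_i\succeq B_t$. Their main theorem gives an $O(\log n)$-competitive primal solution, together with a dual solution whose constraint violation grows with $n$ and with the optimum. For box constraints they obtain the ratio $O(\log F^*)$, where $F^*$ is a sparsity parameter that can exceed $n$. Grigorescu, Lin, Silwal, Song and Zhou [6] later added predictions to this model, and Nikolov, Tang and Ullman [10] studied a different online semidefinite program, with a matrix variable, that arises in matrix factorization. To our knowledge, $O(\log n)$ has remained the best general guarantee in the model of [5].

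That guarantee is tight as a function of $n$ alone. However, it does not use the fact that the $A_i$ are known in advance, and it is unbounded even for $2\times2$ matrices. There is reason to expect better. For unweighted set cover on $m$ known elements, Alon et al. [2] observe that buying the large sets at the outset and covering the remaining elements on demand is $O(\sqrt m)$-competitive. Their argument counts elements, each of which needs attention only once. A semidefinite constraint has a continuum of directions, and the demand in each of them can rise many times. We show that the square root is nevertheless the right answer, even with box constraints.

### 1.1 Results

Let $OPT_t$ be the optimal cost at step $t$, and let $\Delta_t=OPT_t/OPT_1$. Our *general algorithm* (Section 3) is $6\sqrt m$-competitive. Combined with the $O(\log n)$ bound and our lower bound (Section 5), it shows that the optimal ratio in the model of [5] is

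$$\Theta\big(\min\{\log n,\sqrt m\}\big)\qquad\text{for all } n\ge2,\ m\ge1 .$$

Thus the ratio of [5] improves by an unbounded factor when $\sqrt m=o(\log n)$, and becomes a constant in fixed dimension. In the remaining range, no improvement beyond a constant factor is possible in the worst case.

The table compares the three parts of the main theorem of [5] with our Theorem 1. Here $\Gamma_t\ge\Delta_t$ is the ratio between $OPT_t$ and the initial guess used in [5].

| | Theorem 1 of [5] | Theorem 1 below |
|---|---|---|
| Primal ratio | $O(\log n)$ | $6\sqrt m$ |
| Dual ratio | $O(\log n)$ | $2$ |
| Dual violation | $O(\log\log n+\log\Gamma_t)$ | $2\min\{m,\,1+\log\Delta_t\}$ |
| Primal iterations | $O(n(\log\log n+\log\Gamma_t))$ | $m\log(6m^{3/2}\Delta_t)$ |

The dual guarantee is also optimal up to a constant factor (Proposition 12). Unlike the scheme of [5], our primal algorithm needs one offline determinant maximization, and our dual algorithm solves offline semidefinite programs.

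In Section 4 we prove the bound $O(\min\{\log n,\sqrt m\})$ under arbitrary box constraints. This bound does not depend on $F^*$ and is incomparable with $O(\log F^*)$. The same algorithm handles covering matrices whose dimension grows over time, as in [5, Section 5.1]. If the dimension grows in batches of sizes $d_1,\dots,d_b$, the ratio is

$$O\Big(\min\Big\{\log n,\ \sum_{j=1}^b\sqrt{d_j}\Big\}\Big).$$

This is optimal for every $n\ge2$ and every sequence of batch sizes (Theorems 7 and 11).

**Techniques.** The general algorithm spends half of its money on a D-optimal design, which is the unit-cost mixture of the $A_i$ with the largest determinant. It spends the other half on the best matrix for a violated direction. We measure progress by $\operatorname{tr}(X^*X^{-1})$, where $X$ and $X^*$ are the matrices bought by the algorithm and by the optimum. Potentials of this form are familiar from experimental design and spectral sparsification [3]. The Kiefer–Wolfowitz inequality [9] makes the potential small, and every violation allows us to decrease it.

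Box constraints need a different argument. Saturated variables may supply almost all of the demand in some direction, while almost all of the cost lies in the remainder. We therefore delete the saturated variables from the potential. Our key lemma writes the resulting potential as an integral of eigenvalue counts. It shows that a suitable purchase decreases the potential, however much of $X$ is deleted.

This purchase is a move towards a guess of the optimal solution. It is a lazy, amplified form of the posterior matching rule of Kesselheim, Molinaro, Patton and Singla [8]. Their framework guesses by a posterior mean and proves the existence of an algorithm by minimax. To obtain an explicit deterministic algorithm, we keep polynomially many solutions and generate the guesses by Zinkevich's online gradient method [11], in the spirit of the reduction from approachability to regret minimization [1].

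## 2 Our Model and Definitions

Matrices are real and symmetric unless they are written as products, and logarithms are to base 2. We write $A\succeq B$ if $A-B$ is positive semidefinite (p.s.d.), $A\bullet B=\operatorname{tr}(AB)$, and $\mathcal Ax=\sum_i x_iA_i$. The pseudoinverse of $S$ is $S^+$. Inequalities between vectors are coordinatewise, and $\|\cdot\|$ is the Euclidean norm.

Let $n_+(M)$ be the number of positive eigenvalues of $M$. It equals the largest dimension of a subspace on which $M$ is positive definite. Hence $n_+$ is monotone in the p.s.d. order and invariant under congruence. Deleting $d$ rows and the corresponding columns decreases it by at most $d$.

### 2.1 Our Model

In the *basic model* of [5], we are given p.s.d. matrices $A_1,\dots,A_n\in\mathbb R^{m\times m}$ and costs $c_i>0$. At step $t$ a p.s.d. matrix $B_t\succeq B_{t-1}$ arrives. It defines the pair of programs

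$$\min\{\langle c,x\rangle:\ \mathcal Ax\succeq B_t,\ x\ge0\},\qquad \max\{B_t\bullet Y:\ A_i\bullet Y\le c_i\ \ \forall i,\ Y\succeq0\}.$$

We assume that the primal program is always feasible. We ignore initial steps with zero demand, so $OPT_1>0$.

A primal algorithm maintains a feasible, nondecreasing vector $x$. It is *$\rho$-competitive* if its (expected) cost after every step $t$ is at most $\rho\cdot OPT_t$. A dual algorithm maintains matrices $0\preceq Y_1\preceq Y_2\preceq\cdots$. Its *value* at step $t$ is $B_t\bullet Y_t$, and its *violation* is $\max_i A_i\bullet Y_t/c_i$.

**Box constraints.** In this extension we are also given bounds $u_i\in(0,\infty]$. Both the algorithm and the optimum must satisfy $x\le u$, and we again assume feasibility.

**Growing dimension.** In this extension the matrices of step $t$ have dimension $m_t\ge m_{t-1}$, where $m_0=0$. Each $A_i$ remains p.s.d. and has its previous version as its leading principal submatrix. The leading $m_{t-1}\times m_{t-1}$ block of the p.s.d. matrix $B_t$ dominates $B_{t-1}$. The nonzero increments $m_t-m_{t-1}$ are the *batch sizes* $d_1,d_2,\dots$. We set

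$$\sigma_t=\sum_{s\le t}\sqrt{m_s-m_{s-1}},\qquad\text{so that}\qquad \sqrt{m_t}\le\sigma_t\le m_t .$$

The basic model has a single batch, and $\sigma_t=\sqrt m$. In all these models, a solution that is feasible at step $t$ is feasible at all earlier steps.

When we count iterations, we treat eigenvector computations and convex optimization as exact operations. We do not analyze numerical precision.

## 3 The General Algorithm

This section concerns the basic model. By feasibility, the range of each $B_t$ lies in the range of $\sum_iA_i$. Restricting to that subspace can only decrease $m$, so we assume $\sum_iA_i\succ0$. The primal program is then strictly feasible, so the dual optimum is attained and equals $OPT_t$.

### 3.1 Intuition

Suppose that the optimum buys $X^*$ at cost 1. If we spend $K$ on a D-optimal design, our matrix $X$ satisfies $\operatorname{tr}(X^*X^{-1})\le m/K$. Whenever the demand is not covered, there is a direction in which $X^*$ exceeds $X$. Buying the best matrix for that direction decreases the potential at a constant rate per unit of cost. The total cost is therefore $K+O(m/K)$, which is $O(\sqrt m)$ for $K=\sqrt m$.

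We do not know the optimal cost, so we spend equal amounts on the two kinds of purchase. This balances the two terms and removes the need for phases.

### 3.2 Algorithm Description

Let $D=\mathcal A\nu$ maximize the determinant over $\{\mathcal A\nu:\nu\ge0,\ \langle c,\nu\rangle=1\}$. Let $Y^\circ$ maximize the determinant over the feasible region of the dual program. Both sets are compact and convex, contain a positive definite matrix, and are independent of the demands.

---

**Algorithm 1** Primal Algorithm

When $B_1$ arrives, let $\mu$ be the least number with $B_1\preceq\mu D$, and set $x=(\mu/m)\,\nu$.

At each step $t$, while $\mathcal Ax\not\succeq B_t$:

1. Let $X=\mathcal Ax$ and $\eta=\langle c,x\rangle/(2m)$.
2. Find $v\ne0$ and $\lambda>1$ with $B_tv=\lambda Xv$.
3. Choose $i$ maximizing $v^TA_iv/c_i$.
4. Set $x\leftarrow x+\eta\nu+(\eta/c_i)e_i$.

---

Line 2 can be carried out because $X\succ0$ and $X^{-1/2}B_tX^{-1/2}$ has an eigenvalue greater than 1.

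---

**Algorithm 2** Dual Algorithm

Initialize $Y=0$, $r=0$ and $\beta=0$.

At each step $t$, if $r\le m$ and $OPT_t\ge2\beta$:

1. Set $r\leftarrow r+1$ and $\beta\leftarrow OPT_t$.
2. If $r\le m$, add to $Y$ an optimal dual solution for $B_t$. Otherwise add $mY^\circ$.

---

▶ **Theorem 1.** *In the basic model, the following hold after every step $t$.*

- *Algorithm 1 has a feasible solution of cost at most $6\sqrt m\cdot OPT_t$.*
- *Algorithm 2 has value at least $OPT_t/2$ and violation at most $2\min\{m,1+\log\Delta_t\}$.*
- *Algorithm 1 has performed at most $m\log(6m^{3/2}\Delta_t)$ iterations in total.*

The proof uses three lemmas. The first is the classical optimality condition of Kiefer and Wolfowitz [9].

▶ **Lemma 2.** *Let $Z^\circ\succ0$ maximize the determinant over a convex set $\mathcal C$ of p.s.d. $m\times m$ matrices. Then every $Z\in\mathcal C$ satisfies $\operatorname{tr}((Z^\circ)^{-1}Z)\le m$ and $Z\preceq mZ^\circ$.*

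**Proof.** The derivative of $\ln\det(Z^\circ+s(Z-Z^\circ))$ at $s=0$ is $\operatorname{tr}((Z^\circ)^{-1}Z)-m$. By optimality it is nonpositive. The second claim follows because the largest eigenvalue of the p.s.d. matrix $(Z^\circ)^{-1/2}Z(Z^\circ)^{-1/2}$ is at most its trace. ◀

▶ **Lemma 3.** *The initial cost of Algorithm 1 lies in $[OPT_1/m,\ OPT_1]$. Each iteration multiplies the cost by $1+1/m$. At all times, $\mathcal Ax\succeq\frac12\langle c,x\rangle D$.*

**Proof.** The vector $\mu\nu$ is feasible for $B_1$, so $OPT_1\le\mu$. If $x^*$ is optimal for $B_1$, then Lemma 2 gives $B_1\preceq\mathcal Ax^*\preceq m\,OPT_1\,D$, so $\mu\le m\,OPT_1$. The initial cost is $\mu/m$.

An iteration costs $2\eta=\langle c,x\rangle/m$. Finally, the whole initial cost and half the cost of each iteration are spent on $\nu$. ◀

▶ **Lemma 4.** *Let $x^*$ be optimal at step $T$, and let $X^*=\mathcal Ax^*$. Every iteration in a step $t\le T$ decreases $\operatorname{tr}(X^*X^{-1})$ by at least $\eta/(2\,OPT_T)$.*

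**Proof.** Apply the congruence $M\mapsto X^{-1/2}MX^{-1/2}$ to all matrices, and replace $v$ by the unit vector in direction $X^{1/2}v$. This changes neither the potential nor the choice of $i$. We may therefore assume that $X=I$ and that $v$ is a unit eigenvector of $B_t$ with eigenvalue $\lambda>1$. Since $B_t$ is p.s.d.,

$$X^*\succeq B_t\succeq vv^T. \tag{1}$$

Let $E=\eta A_i/c_i$. By Lemmas 3 and 2,

$$\operatorname{tr}E=\frac{\eta}{c_i}\operatorname{tr}(X^{-1}A_i)\le\frac{2\eta}{\langle c,x\rangle}\cdot\frac{\operatorname{tr}(D^{-1}A_i)}{c_i}\le\frac{2\eta m}{\langle c,x\rangle}=1 .$$

Hence $0\preceq E\preceq I$, which gives $I-(I+E)^{-1}\succeq E/2$. The new matrix dominates $I+E$. By (1), the potential therefore decreases by at least

$$\tfrac12X^*\bullet E\ \ge\ \tfrac12v^TEv\ =\ \frac\eta2\cdot\frac{v^TA_iv}{c_i}.$$

Finally, (1) and the choice of $i$ give

$$1\le v^TX^*v=\sum_jc_jx_j^*\,\frac{v^TA_jv}{c_j}\le OPT_T\cdot\frac{v^TA_iv}{c_i}. \qquad ◀$$

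**Proof of Theorem 1.** Fix a step $T$.

- We bound the cost at every moment of steps $1,\dots,T$. There is nothing to prove while it is below $2\sqrt m\,OPT_T$. Let $\kappa\cdot OPT_T$ be the cost when it first reaches this threshold. By Lemma 3, $2\sqrt m\le\kappa\le4\sqrt m$. At that moment, Lemmas 3 and 2 give
$$\operatorname{tr}(X^*X^{-1})\le\frac{2\operatorname{tr}(X^*D^{-1})}{\kappa\,OPT_T}\le\frac{2m}{\kappa}.$$
 Each later iteration costs $2\eta$. By Lemma 4, this is at most $4\,OPT_T$ times the decrease in the potential. The potential is nonnegative, so the cost never exceeds $(\kappa+8m/\kappa)\,OPT_T$. The convex function $\kappa+8m/\kappa$ equals $6\sqrt m$ at both ends of the range of $\kappa$, which proves the cost bound. Since the cost grows geometrically, the loop terminates, and its exit condition is feasibility.

- Suppose that $r\le m$ after step $T$, and let $s$ be the step of the last addition. Then $B_T\bullet Y\ge B_s\bullet Y\ge OPT_s\ge OPT_T/2$, and the violation is at most $r$. Suppose instead that $r=m+1$. By Lemma 2, $Y\succeq mY^\circ$ dominates every feasible dual solution, so $B_T\bullet Y\ge OPT_T$. The violation is then at most $2m$. In both cases $r\le1+\log\Delta_T$, and the stated bound follows.

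- If $J$ iterations have been performed, Lemma 3 and the cost bound give
$$2^{J/m}\le(1+1/m)^J\le\frac{6\sqrt m\,OPT_T}{OPT_1/m}=6m^{3/2}\Delta_T. \qquad ◀$$

## 4 Box Constraints

We now allow both box constraints and growing dimension. Algorithm 1 no longer applies, because it buys the same matrices without limit. We first construct a potential that involves only the variables that can still be raised.

### 4.1 A Potential for the Unsaturated Variables

Fix p.s.d. $m\times m$ matrices $A_1,\dots,A_n$ and finite bounds $u_i>0$. For a vector $x$ with $0<x_i\le u_i$ for all $i$, define

$$L(x)=\{i:x_i<u_i\},\qquad S(x)=\sum_{i\in L(x)}x_iA_i,\qquad w_i(x)=\begin{cases}\operatorname{tr}\big(A_iS(x)^+\big)&i\in L(x),\\0&i\notin L(x).\end{cases}$$

The potential of $x$ with respect to a vector $p\ge0$ is $\langle w(x),p\rangle$. It is linear in $p$, but it jumps when a variable of $x$ becomes saturated. To control these jumps we use the matrices

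$$M_\lambda(p,x)=\sum_{i\in L(x)}(p_i-\lambda x_i)A_i,\qquad\lambda\ge0 .$$

▶ **Lemma 5.** *We have $w(x)\ge0$ and $\langle w(x),x\rangle\le m$. For every $p\ge0$,*

$$\langle w(x),p\rangle=\int_0^\infty n_+\big(M_\lambda(p,x)\big)\,d\lambda .$$

**Proof.** Write $S=S(x)$ and $P=\sum_{i\in L(x)}p_iA_i$. The first two claims hold because $S^+\succeq0$ and $\operatorname{tr}(SS^+)=\operatorname{rank}S$.

All $x_i$ are positive, so $P$ vanishes on the kernel of $S$, and we may restrict both matrices to the range of $S$. There $M_\lambda=P-\lambda S$ is congruent to $Q-\lambda I$, where $Q=S^{-1/2}PS^{-1/2}\succeq0$. Thus $n_+(M_\lambda)$ counts the eigenvalues of $Q$ that exceed $\lambda$. Its integral is $\operatorname{tr}Q=\operatorname{tr}(PS^+)=\langle w(x),p\rangle$. ◀

For $K>0$, the *$K$-move of $x$ towards $p$* is the vector $x'$ given by

$$x_i'=\max\{x_i,\ \min\{Kp_i,u_i\}\}.$$

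It satisfies $x\le x'\le u$ and $x'-x\le Kp$.

▶ **Lemma 6.** *Let $0\le p\le u$, and let $x'$ be the $K$-move of $x$ towards $p$.*

*(a) If $K=2$ and $\mathcal Ax\not\succeq\mathcal Ap$, then $\langle w(x')-w(x),p\rangle\le-\frac12$.*

*(b) Define $w^-$ in the same way as $w$, after deleting the last $d$ rows and columns of every $A_i$, with $w^-=0$ if $d=m$. Then $\langle w(x')-w^-(x),p\rangle\le d/K$.*

**Proof.** Let $L=L(x)$ and $L'=L(x')$, so that $L'\subseteq L$. We first show that

$$\langle w(x'),p\rangle\le\int_0^{1/K}n_+\big(M_\lambda(p,x)\big)\,d\lambda. \tag{2}$$

Every $i\in L'$ has $x_i'\ge Kp_i$. Hence $M_\lambda(p,x')\preceq0$ for $\lambda\ge1/K$.

Every $i\in L\setminus L'$ has $Kp_i\ge u_i>x_i$. Hence, for $0\le\lambda\le1/K$,

$$M_\lambda(p,x)-M_\lambda(p,x')=\sum_{i\in L'}\lambda(x_i'-x_i)A_i+\sum_{i\in L\setminus L'}(p_i-\lambda x_i)A_i\succeq0 .$$

Now (2) follows from Lemma 5 and the monotonicity of $n_+$.

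(a) For $i\notin L$ we have $p_i\le u_i=x_i$. So for every $\lambda\le1$,

$$\mathcal Ap-\mathcal Ax\preceq M_1(p,x)\preceq M_\lambda(p,x).$$

By assumption, the matrix on the left has a positive eigenvalue. Thus $n_+(M_\lambda(p,x))\ge1$ for $\lambda\in[\frac12,1]$. Lemma 5 and (2) give

$$\langle w(x),p\rangle\ge\int_0^{1/2}n_+\big(M_\lambda(p,x)\big)\,d\lambda+\tfrac12\ge\langle w(x'),p\rangle+\tfrac12 .$$

(b) Let $M_\lambda^-$ be $M_\lambda(p,x)$ with its last $d$ rows and columns deleted. Then $n_+(M_\lambda(p,x))\le n_+(M^-_\lambda)+d$. Substituting into (2), and applying Lemma 5 to the truncated matrices, gives

$$\langle w(x'),p\rangle\le\int_0^\infty n_+(M_\lambda^-)\,d\lambda+\frac dK=\langle w^-(x),p\rangle+\frac dK. \qquad ◀$$

### 4.2 Algorithm Description

**Phases.** We use the standard doubling scheme. Let $\alpha_r=2^r\,OPT_1$. Step $t$ belongs to phase $r$ if $r\ge0$ is the least integer with $OPT_t\le\alpha_r$. Each phase starts with fresh variables. The solution that we output is the coordinatewise maximum of all solutions returned so far, in the original units.

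Within a phase with budget $\alpha=\alpha_r$, we change units. We replace $x_i$ by $c_ix_i/\alpha$, $A_i$ by $\alpha A_i/c_i$, and $u_i$ by $\min\{c_iu_i/\alpha,1\}$. Then $0<u_i\le1$, and the cost of $x$, in units of $\alpha$, is $\sum_ix_i$. For each step $t$ of the phase, let

$$\mathcal K_t=\Big\{p:\ 0\le p\le u,\ \ \sum_ip_i\le1,\ \ \mathcal Ap\succeq B_t\Big\}.$$

These sets are compact, convex and decreasing in $t$. Each contains the optimal solutions of its step.

Put $\ell=\log(2n)$. A step with $\sigma_t\le\ell$ is served by Algorithm 3, and any other step by Algorithm 4.

**Guessing the optimum.** Lemma 6 decreases the potential with respect to the guess $p$, but we need it to decrease with respect to the unknown optimum. Since the potential is linear in $p$, choosing the guesses is an online linear optimization problem. Its regret can be polynomial in $n$. We therefore share one sequence of guesses among $N$ solutions and return their average, which divides the regret by $N$. We set

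$$G=n\ell^2,\qquad N=\lceil8G^2\rceil .$$

---

**Algorithm 3** One Phase, for Steps with $\sigma_t\le\ell$

Initialize $q=0$. For $j\in[N]$, set $w^j=0$ and $x^j_i=\min\{u_i,1/n\}$ for all $i$.

*Procedure* Update$(j,K)$:

1. Let $p$ be the Euclidean projection of $q$ onto $\mathcal K_t$.
2. Replace $x^j$ by its $K$-move towards $p$.
3. Compute $g=w(x^j)-w^j$, using the current matrices.
4. Set $w^j\leftarrow w^j+g$ and $q\leftarrow p+g/(4G^2)$.

*At step $t$:*

1. Let $d=m_t$ if $t$ is the first step of the phase, and $d=m_t-m_{t-1}$ otherwise.
2. (*Growth updates.*) If $d>0$, call Update$(j,2\sqrt d)$ for $j=1,\dots,N$.
3. (*Repairs.*) While some $j$ has $\mathcal Ax^j\not\succeq B_t$, call Update$(j,2)$.
4. Return $\frac1N\sum_jx^j$.

---

The second algorithm is the usual multiplicative update [2, 4], applied to violated directions as in [5]. We include its short analysis for completeness.

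---

**Algorithm 4** One Phase, for Steps with $\sigma_t>\ell$

Initialize $y_i=1/n$. Throughout, let $x_i=\min\{y_i,u_i\}$.

At step $t$, repeat the following until $\mathcal Ax\succeq B_t$, and then return $x$:

1. Choose $v$ with $v^T(\mathcal Ax)v<v^TB_tv$. Let $a_i=v^TA_iv$ and $a=\max_{i\in L(x)}a_i$.
2. Set $y_i\leftarrow y_i(1+a_i/a)$ for all $i\in L(x)$.

---

▶ **Theorem 7.** *With box constraints and growing dimension, the scheme above maintains a feasible, nondecreasing solution whose cost after step $t$ is at most*

$$52\min\{\log(2n),\ \sigma_t\}\cdot OPT_t .$$

*In fixed dimension it is therefore $52\min\{\log(2n),\sqrt m\}$-competitive. The scheme is deterministic, does not need the batch sizes in advance, and makes $O(n^2\log^5(2n))$ updates per phase.*

We first analyze a single phase. In the next two lemmas, $T$ is a step of the phase that is served by the algorithm in question, and $x^*\in\mathcal K_T$. Then $x^*\in\mathcal K_t$ for all earlier steps $t$ of the phase.

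▶ **Lemma 8.** *Up to and including step $T$, Algorithm 3 makes at most $\sigma_TN$ growth updates and at most $4\sigma_TN$ repairs. It returns a feasible solution of cost at most $11\sigma_T$.*

**Proof.** Write $\sigma=\sigma_T\ge1$. If $t_0$ is the first step of the phase, then $\sqrt{m_{t_0}}\le\sigma_{t_0}$. So the values $d$ used up to step $T$ satisfy $\sum\sqrt d\le\sigma$. In particular, at most $\sigma$ of them are nonzero, and there are at most $\sigma N$ growth updates.

Stop the algorithm at any moment up to the end of step $T$, and let $R$ be the number of repairs so far. Let $p_k$ and $g_k$ be the vectors of the $k$-th update, and let $q_k$ be the value of $q$ before it.

*The vectors $g_k$ are bounded.* Every unsaturated coordinate of $x^j$ is at least $1/n$. By Lemma 5,

$$\|w(x^j)\|\le\sum_iw_i(x^j)\le n\,m_t\le n\sigma_t^2\le G .$$

Each $g_k$ is the difference of two nonnegative vectors of norm at most $G$, so $\|g_k\|^2\le2G^2$.

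*The regret is small.* Put $\gamma=1/(4G^2)$. Projecting onto a closed convex set that contains $x^*$ does not increase the distance to $x^*$. Therefore

$$\|q_{k+1}-x^*\|^2\le\|q_k-x^*\|^2+2\gamma\langle g_k,p_k-x^*\rangle+\gamma^2\|g_k\|^2 .$$

We sum over $k$ and use $\|q_1-x^*\|\le1$. Since $1/(2\gamma)=2G^2\le N/4$ and $\gamma\|g_k\|^2/2\le1/4$, we get

$$\sum_k\langle g_k,x^*-p_k\rangle\le\frac N4+\frac{\sigma N+R}{4}. \tag{3}$$

*The potential falls at the guesses.* Just before a growth update, $w^j$ equals $w^-(x^j)$ in the notation of Lemma 6(b). Such an update therefore has $\langle g_k,p_k\rangle\le d/(2\sqrt d)=\sqrt d/2$.

Just before a repair, $w^j=w(x^j)$ for the current matrices. Also $\mathcal Ax^j\not\succeq\mathcal Ap_k$, because $\mathcal Ap_k\succeq B_t$. By Lemma 6(a), a repair has $\langle g_k,p_k\rangle\le-1/2$. Hence

$$\sum_k\langle g_k,p_k\rangle\le\frac{\sigma N}2-\frac R2. \tag{4}$$

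*Conclusion.* By construction $\sum_kg_k=\sum_jw^j\ge0$, so $\sum_k\langle g_k,x^*\rangle\ge0$. Adding (3) and (4) gives

$$0\le\frac N4+\frac{3\sigma N}4-\frac R4,\qquad\text{so}\qquad R\le4\sigma N .$$

This holds at every moment, so the repair loop terminates. When it does, every $x^j$ is feasible, and so is their average.

Each $x^j$ initially costs at most 1, and a $K$-move costs at most $K$. The average cost is thus at most

$$1+\sum2\sqrt d+\frac{2R}N\le1+10\sigma\le11\sigma. \qquad ◀$$

▶ **Lemma 9.** *Up to and including step $T$, Algorithm 4 makes at most $n\ell$ updates. It returns a feasible solution of cost at most $1+\ell$.*

**Proof.** Consider an update, and let $L=L(x)$. We have $\sum_ia_ix_i<\sum_ia_ix_i^*$. Moreover, $x_i=y_i$ on $L$, and $x_i=u_i\ge x_i^*$ outside $L$. Hence $\sum_{i\in L}a_iy_i<\sum_{i\in L}a_ix_i^*$. In particular, $L$ is nonempty and $a>0$.

Since $s\le\log(1+s)$ for $s\in[0,1]$, the increase in $\sum_iy_i$ is

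$$\sum_{i\in L}\frac{a_iy_i}a\le\sum_{i\in L}x_i^*\log\Big(1+\frac{a_i}a\Big).$$

The right-hand side is the increase in $\sum_ix_i^*\log(ny_i)$. This quantity starts at 0. It never exceeds $\ell$, because $y_i\le2$ throughout and $\sum_ix_i^*\le1$. Therefore $\sum_ix_i\le\sum_iy_i\le1+\ell$.

Every update doubles some $y_i$, so there are at most $n\ell$ updates. ◀

**Proof of Theorem 7.** The output is nondecreasing and lies in the box. It dominates the solution returned for the current step, so it is feasible.

By Lemmas 8 and 9, a phase with budget $\alpha$ contributes at most $13\min\{\ell,\sigma_t\}\,\alpha$ up to step $t$. Indeed, Algorithm 3 contributes at most $11\min\{\ell,\sigma_t\}\,\alpha$. Algorithm 4 is used only if $\sigma_t>\ell$, and it contributes at most $2\ell\alpha$.

If step $t$ is in phase $r$, the budgets so far sum to at most $2\alpha_r\le4\,OPT_t$. This proves the cost bound. A phase makes at most $5\ell N+n\ell=O(n^2\ell^5)$ updates. ◀

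Because the bound $52\sqrt m$ does not depend on $n$, variables can be split at no loss.

▶ **Corollary 10.** *In fixed dimension $m$, let the objective be $\sum_if_i(x_i)$, where each $f_i$ is convex and piecewise linear, with finitely many pieces, positive slopes and $f_i(0)=0$. Then there is a deterministic $52\sqrt m$-competitive algorithm, whatever the slopes and the number of pieces.*

**Proof.** Give each piece of $f_i$ its own variable with matrix $A_i$. Its cost is the slope of the piece and its upper bound is the length of the piece. Let $x_i$ be the sum of these variables. By convexity, $f_i(x_i)$ is at most their total cost, with equality when the pieces are filled in order. The two problems thus have the same optimum, and Theorem 7 applies. ◀

## 5 Lower Bounds

### 5.1 Covering

The standard $\Omega(\log n)$ lower bound reveals a hidden string of $k=\log n$ bits one bit at a time, halving the family of useful sets at each step (see [2, 4]). If the set system has to be announced in advance, the direct construction uses one element for every prefix, so its dimension is exponential in $k$. We show that it suffices for a request to specify the last $\lceil\log k\rceil$ revealed bits. This reduces the dimension to $O(k^2)$.

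▶ **Theorem 11.** *Let $n\ge2$, let $d_1,\dots,d_b$ be positive integers, and put $\sigma=\sum_j\sqrt{d_j}$. On instances with $n$ matrices and these batch sizes, every randomized online algorithm has competitive ratio at least*

$$\tfrac14\min\{\lfloor\log n\rfloor,\ \sigma/3\}.$$

*This holds for unit costs and diagonal $0/1$ matrices, either without box constraints or with all $u_i=1$. For $b=1$ it gives the bound $\Omega(\min\{\log n,\sqrt m\})$ in the basic model.*

**Proof.** Let $h_j=\max\{1,\lfloor\sqrt{d_j/2}\rfloor\}$, so that $h_j\ge\sqrt{d_j}/3$. Let $k=\min\{\lfloor\log n\rfloor,\sum_jh_j\}$. We construct a random instance with optimum 1 on which every algorithm pays at least $k/4$ in expectation.

*The instance.* Split $[k]$ into consecutive nonempty intervals $J_1,\dots,J_{b'}$ with $b'\le b$ and $|J_j|\le h_j$. Put $r_j=\lceil\log|J_j|\rceil$ and $P_j=J_1\cup\dots\cup J_{j-1}$. For $t\in J_j$, let

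$$W_t=J_j\cap(t-r_j,\,t],\qquad I_t=P_j\cup W_t .$$

Choose $z\in\{0,1\}^k$ uniformly at random. There is one matrix $A_\tau$ for each $\tau\in\{0,1\}^k$, and the other $n-2^k$ matrices are zero.

Batch $j\le b'$ arrives at the first step of $J_j$. It contains a coordinate $(t,\omega)$ for each $t\in J_j$ and each $\omega\in\{0,1\}^{W_t}$. There is one such coordinate if $|J_j|=1$, and there are at most $2|J_j|^2\le d_j$ otherwise. The rest of the batch is filled with zeros. Any further batches are zero and arrive after step $k$.

The diagonal entry of $A_\tau$ at a coordinate $(t,\omega)$ of batch $j$ is 1 exactly when $\tau$ agrees with $z$ on $P_j$ and with $\omega$ on $W_t$. The demand $B_t$ has diagonal entry 1 at the coordinates $(s,z|_{W_s})$ for $s\le t$. All other entries are zero.

The matrix $A_z$ covers every demand, and the optimum is 1. The input up to step $s$ depends only on $z_1,\dots,z_s$.

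*The cost.* After step $t$, the strings $\tau$ that agree with $z$ on $I_t$ must have total weight at least 1. Let $\delta_{s,\tau}\ge0$ be the increase of $x_\tau$ at step $s$. It is determined by $z_1,\dots,z_s$ and the random bits of the algorithm. Conditioned on these, for $t\ge s$, the string $\tau$ agrees with $z$ on $I_t$ with probability at most $2^{-|I_t\cap(s,t]|}$. Summing the $k$ constraints and taking expectations, we get

$$k\le\sum_{s,\tau}\mathbb E[\delta_{s,\tau}]\sum_{t=s}^k2^{-|I_t\cap(s,t]|}. \tag{5}$$

We claim that the inner sum is at most 4. The steps $t$ with $(s,t]\subseteq I_t$ contribute at most $\sum_{t\ge s}2^{-(t-s)}\le2$.

Consider any other step $t$, say $t\in J_j$. Some position of $J_j\cap(s,t]$ lies outside $W_t$. This forces $W_t\subseteq(s,t]$ and $|W_t|=r_j$. Put $\pi_j=|P_j\cap(s,k]|$. The steps of this kind in $J_j$ contribute at most $|J_j|\,2^{-r_j-\pi_j}\le2^{-\pi_j}$. Over the intervals $J_j$ that meet $(s,k]$, the numbers $\pi_j$ are distinct nonnegative integers. So these steps also contribute at most 2 in total.

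By (5), the expected cost is at least $k/4$. Hence some fixed $z$ forces expected cost at least $k/4$. ◀

Theorems 7 and 11 together determine the optimal covering ratio up to a constant factor, for every $n\ge2$ and every sequence of batch sizes.

### 5.2 Packing

Finally, we show that the product of the dual ratio and the violation in Theorem 1 is optimal up to a constant factor.

▶ **Proposition 12.** *For all $n\ge1$ and $1\le k\le m$, there is a $k$-step instance of the basic model with $1+\log\Delta_k=k$ and the following property. Any dual algorithm whose value is at least $OPT_t/\rho$ at every step ends with violation at least $k/(2\rho)$.*

**Proof.** Let $A_i=I$ and $c_i=1$ for all $i$, and let $B_t=\sum_{j\le t}2^je_je_j^T$. Then $OPT_t=2^t$, the violation of $Y$ is $\operatorname{tr}Y$, and $\sum_{t\le k}2^{-t}B_t\preceq2I$. Since $Y_t\preceq Y_k$,

$$\frac k\rho\le\sum_{t\le k}2^{-t}B_t\bullet Y_t\le\Big(\sum_{t\le k}2^{-t}B_t\Big)\bullet Y_k\le2\operatorname{tr}Y_k. \qquad ◀$$
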